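# The Memory Cost of Geometric Convergence in Learning with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a learner remember to undo the effect of missing data? We study one-pass, noiseless linear regression on a family of well-conditioned designs with $2d$ features. Half of the features are redundant sensors, each hidden independently with probability $k/d$. Without masks, a learner that stores $d$ numbers reaches accuracy $\epsilon$ from $O(d\log(1/\epsilon))$ records. With masks, the same order of records suffices if it stores $O(kd)$ numbers. We prove that this memory is nearly necessary. Fix $\delta\in(0,1/2)$, let $d$ be large, and suppose that $d^{\delta}\le k\le d^{1-\delta}$ and $\epsilon\ge\exp(-d^{\delta/10})$. Then every learner that keeps at most $kd^{1-\delta}$ bits and outputs a linear predictor needs more than $\epsilon^{-\delta/80}/d$ records on some member of the family. The bound is unconditional and allows unlimited computation.

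## 1 Introduction

A learner trained on masked inputs sees a residual with two parts: its own error and the contribution of the hidden features. If it treats the second part as noise, it converges at a statistical rate. When sensors are redundant, it can instead cancel that part and converge geometrically, as it would on complete data.

Pylorof and Garcia (2026) study learning with missing data as a feedback system. They precondition the gradient with a matrix of recently excited directions and prove geometric contraction up to a residual mismatch. Their aim is to learn the predictor that acts on complete inputs. Since the matrix is expensive, they propose diagonal, block-diagonal and low-rank substitutes, whose guarantees they leave open. This suggests a question about all learners: *can a small state ever remove the effect of the masks at a geometric rate?*

We show that in general it cannot, even when the masks are independent of the data and the labels are exact. For the family of Section 2, with $k$ hidden entries per record on average, the threshold is about $k$ stored vectors of length $d$.

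| Stream | Memory | Records for accuracy $\epsilon$ |
|---|---|---|
| complete | $d$ numbers | $O(d\log(1/\epsilon))$ suffice |
| masked | $O(kd)$ numbers | $O(d\log(1/\epsilon))$ suffice |
| masked | $d$ numbers | $O(kd/\epsilon^2)$ suffice |
| masked | at most $kd^{1-\delta}$ bits | more than $\epsilon^{-\delta/80}/d$ are needed |

The last row is the main result. It holds for one-pass learners in the parameter range given in the abstract. At the smallest admissible $\epsilon$, it separates polynomially many records from $\exp(d^{\Omega(\delta)})$ records. To our knowledge, earlier memory bounds for noiseless linear regression force at most a logarithmic dependence on $1/\epsilon$.

The bound does not come from counting parameters. The learner fails to find the sign of one coefficient, although it has room for many whole records and for the entire predictor. The proof tracks the Fourier spectrum of the learner's state probabilities, viewed as functions of the unknown parameters, over nested time windows.

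We also derive two variants. When every feature is missing at a fixed positive rate, geometric convergence can require nearly quadratic memory. On ill-conditioned designs, the same lower bound applies to merely beating the zero predictor.

## 2 A canonical stream with redundant sensors, and a prototypic defense

### 2.1 Linear regression with redundant, masked inputs

Call a random variable *ternary* if it is the difference of two independent fair bits. It has mean zero and variance $1/2$.

A feature vector is $x=(g,v)\in\mathbb R^d\times\mathbb R^d$. The block $g$ has independent ternary entries and is always observed. Each entry of the sensor block $v$ is hidden with probability $\rho=k/d$, independently of everything else. We write $M$ for the set of hidden indices and $\tilde v$ for $v$ with those entries set to zero. A *record* is $(g,M,\tilde v,y)$, and records are i.i.d.

The data obey $\mu=\lceil C_0k\rceil$ linear relations, where $C_0$ is an absolute constant:
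$$
\Theta g+Hv=y\,\mathbf e,\qquad \mathbf e=(1,0,\dots,0)^{\mathsf T}\in\mathbb R^\mu. \tag{1}
$$
The matrix $H\in\{-1,0,1\}^{\mu\times d}$ is known. The matrix $\Theta\in\mathbb R^{\mu\times d}$ is unknown and satisfies $\|\Theta\|_F\le1$.

Let $\theta^{\mathsf T},h^{\mathsf T}$ be the first rows of $\Theta,H$, and let $\Theta',H'$ consist of the other rows. With $\gamma\sim N(0,I_d)$ independent of $g$, we set
$$
v=-H'^{+}\Theta'g+\Pi_0\gamma,\qquad y=\theta^{\mathsf T}g+h^{\mathsf T}v,\qquad \Pi_0=I-H'^{+}H', \tag{2}
$$
where $+$ denotes the pseudoinverse. Thus the first relation defines the label, and the others make the sensors redundant.

We now choose $H$. Let $H_i$ be its $i$th column, and let $\Pi_M$ project onto the orthogonal complement of $\{H_i:i\in M\}$. For $a\in\mathbb Z_Q$, let $|a|$ be the least absolute value of an integer representing $a$. For arrays over $\mathbb Z_Q$, let $|\cdot|$ be the maximum over entries. This quantity satisfies the triangle inequality.

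**Lemma 1 (a suitable relation matrix).** *There is an absolute constant $C_0$ such that, if $k\ge C_0$ and $\mu\le d/C_0$, some $H\in\{-1,0,1\}^{\mu\times d}$ has the following properties.*

- *(H1) Its singular values lie in $[\sqrt d/2,\sqrt d]$.*
- *(H2) $\mathbb E\,\Pi_M\succeq I/2$.*
- *(H3) For every integer $2\le Q\le\exp(d/(32\mu))$ and every $\omega\in\mathbb Z_Q^\mu$, at least $d/4$ columns satisfy $|\langle\omega,H_i\rangle|\ge|\omega|/2$.*

*Proof.* See Appendix A.1.

Fix such an $H$ from now on. Identity (2) gives
$$
\|x\|^2=\|g\|^2+\|H'^+\Theta'g\|^2+\|\Pi_0\gamma\|^2 .
$$
Together with (H1), this shows that all nonzero eigenvalues of $\mathbb E\,xx^{\mathsf T}$ lie in $[1/2,1]$.

### 2.2 Two learners with linear memory

On complete data, the least-mean-squares update
$$
\hat\theta\leftarrow\hat\theta+d^{-1}\big(y-h^{\mathsf T}v-\hat\theta^{\mathsf T}g\big)g
$$
multiplies $\mathbb E\|\hat\theta-\theta\|^2$ by at most $1-1/(2d)$.

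Under masks, one can rescale the visible entries and average:
$$
\hat\theta=\frac2n\sum_{t=1}^n\Big(y_t-\frac{h^{\mathsf T}\tilde v_t}{1-\rho}\Big)g_t .
$$
The term in parentheses has conditional mean $\theta^{\mathsf T}g_t$ given $g_t$. Its second moment is at most $1/2+\rho d/(1-\rho)\le3k$. Hence $\mathbb E\|\hat\theta-\theta\|^2\le12kd/n$.

This defense removes the bias using $d$ numbers, but it loses the geometric rate.

## 3 Memory and accuracy metrics

- **Memory.** An *$s$-bit learner* has at most $2^s$ states. It reads $n$ records once, in order. Its next state is an arbitrary measurable, possibly randomized function of the time, the current state and the current record. It may use $H$ and a read-only random string at no cost. Only the state carried between records is charged.
- **Full-view risk.** From its final state, the learner outputs $\hat w\in\mathbb R^{2d}$. Its risk is $\mathcal R(\hat w)=\mathbb E(y-\langle\hat w,x\rangle)^2$, measured on a fresh, complete example.
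- **Accuracy.** A learner *reaches accuracy $\epsilon$* if, for every $\Theta$, it attains $\mathcal R(\hat w)<\epsilon^2/2$ with probability greater than $2/3$.

For $\hat w=(\hat\theta,h)$, the risk is $\|\hat\theta-\theta\|^2/2$. If the first column of $\Theta'$ is zero, then $g_1$ is independent of all other features. In that case every $\hat w$ satisfies
$$
\mathcal R(\hat w)\ge(\hat w_1-\theta_1)^2/2. \tag{3}
$$

## 4 Directional learning from all relations

### 4.1 Update law

The predictor needs only the first row of $\Theta$. Suppose that we nevertheless estimate every row. By (1), the vector residual is
$$
y\mathbf e-H\tilde v-\hat\Theta g=\underbrace{(\Theta-\hat\Theta)g}_{\text{parameter error}}+\underbrace{\textstyle\sum_{i\in M}v_iH_i}_{\text{hidden contribution}} .
$$
The hidden contribution lies in a known subspace, so it can be projected out:
$$
\boxed{\hat\Theta\leftarrow\hat\Theta+d^{-1}\,\Pi_M\big(y\mathbf e-H\tilde v-\hat\Theta g\big)g^{\mathsf T}} \tag{4}
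$$
Start from zero. After each update, clip the entries to $[-1,1]$ and round them to multiples of $2^{-b}$. Output $\hat w=(\hat\theta,h)$, where $\hat\theta^{\mathsf T}$ is the first row of $\hat\Theta$.

**Proposition 1 (geometric contraction under masks).** *This learner uses at most $\mu d(b+2)$ bits. Suppose that each label is perturbed by at most $\bar\Delta$, in a way that does not depend on future records. Then*
$$
\big(\mathbb E\,\mathcal R(\hat w)\big)^{1/2}\le e^{-n/(8d)}+8\sqrt d\,\bar\Delta+8d^2\,2^{-b}.
$$

*Proof.* See Appendix A.2.

This input-to-state bound has no term for the hidden features. With exact labels, $O(d\log(1/\epsilon))$ records and $O(kd\log(d/\epsilon))$ bits give accuracy $\epsilon$.

### 4.2 Practical approximations

Most of the state in (4) is discarded at the end, so it is natural to try to compress it. One could keep a diagonal, small blocks, a low-rank factor, a random sketch or a buffer of recent records. One could also learn the rows in turn and reuse the space. Each of these schemes, run at finite precision, is an $s$-bit learner. The next section treats all of them together.

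## 5 Lower-bound analyses

### 5.1 Parameter regime

Let $d\ge2$, let $\Lambda=\ln(1/\epsilon)$, and let $B\ge2$ be an integer. Throughout, $C$ is a sufficiently large absolute constant, chosen after $C_0$.

**Assumption 1 (missingness, memory and stream length).**
$$
C\Lambda\le k\le\frac{d}{CB^2\Lambda^4},\qquad s\le\frac{kd}{CB\Lambda},\qquad 1\le n\le B^{\Lambda/(20\ln d)-2}.
$$

Define
$$
\begin{gathered}
Q=\lfloor1/(\epsilon d)\rfloor,\qquad D=\lfloor\Lambda/(20\ln d)\rfloor-1,\qquad \sigma=d^{-4},\qquad L=d^2,\\
\ell=\lfloor k/16\rfloor,\qquad j=\lceil\mu\Lambda\rceil,\qquad r=Bj,\qquad m=\lceil8r\Lambda\rceil+1 .
\end{gathered}
$$
Assumption 1 forces $d$ to be large and $\Lambda\ge40\ln d$. It also implies
$$
n\le B^D\le e^\Lambda,\qquad d^{20D+19}\le Q\le e^\Lambda,\qquad \mu,j,r,m\le d/32. \tag{5}
$$
In particular, (H3) applies to $Q$.

We use two priors, $\pi_+$ and $\pi_-$. Under $\pi_\pm$ we take $\Theta=\epsilon\vartheta$, where the first column of $\vartheta$ is $\pm\mathbf e$. Its other entries are independent uniform integers in $[-Q/2,Q/2)$. Then $\|\Theta\|_F\le1$ and $\theta_1=\pm\epsilon$.

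### 5.2 A periodic stream

Split $g_t=(p_t,q_t)$ into a *head* $p_t$ of length $m$ and a *tail* $q_t$ of length $d-m$. Split the columns of $\mu\times d$ matrices in the same way. We condition on the *design* $(p_t,M_t)_{t\le n}$ and leave the tails random.

Regard $\vartheta$ as an element of $\mathbb G=\mathbb Z_Q^{\mu\times d}$, a group with at most $e^{d^2}$ elements. At time $t$, the *periodic stream* supplies $q_t$ and
$$
z_t=\vartheta g_t/Q+\sigma H\nu_t \pmod 1,\qquad \zeta_t=\vartheta/Q+\sigma\Gamma_t\pmod 1. \tag{6}
$$
Here $\nu_t$ has standard normal entries on $M_t$ and zeros elsewhere, and $\Gamma_t$ is a standard normal matrix. All these normal variables are independent. Thus $\zeta_t$ is a fresh noisy copy of the entire parameter.

Let $I\subseteq[n]$ be an interval, and let $E\subseteq I$. A *program on $(I,E)$* has at most $2^s$ states and a fixed initial state. At each time $t\in I$ it makes a randomized, time-dependent transition. That transition may use $\zeta_t$ and, if $t\in E$, also $(q_t,z_t)$. The program accepts with a probability determined by its final state. Let $\mathcal P(I,E)$ be the set of acceptance probabilities $P:\mathbb G\to[0,1]$ of such programs.

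For $\phi\in\mathbb Z_Q^\mu$, let $\bar P(\phi)$ be the average of $P(\vartheta)$ over all $\vartheta$ whose first column is $\phi$.

**Lemma 2 (reduction to the periodic stream).** *Suppose that Assumption 1 holds. Fix a design, an $s$-bit learner, its read-only random string and a test on its final state. There is $P\in\mathcal P([n],[n])$ such that, under $\pi_\pm$, the test accepts with probability within $4/d$ of $\bar P(\pm\mathbf e)$.*

*Proof.* See Appendix A.3.

**Lemma 3 (typical heads and masks).** *Under Assumption 1, with probability at least $1-1/d$, the design has both of the following properties.*

- *(D1) Every $b\in\mathbb Z_Q^n$ with at most $2r$ nonzero entries satisfies $\max_{2\le l\le m}\big|\sum_tb_tp_{t,l}\big|\ge|b|/2$.*
- *(D2) For any $\ell$ vectors in $\mathbb Z_Q^\mu$, there are at most $j$ times $t$ at which some $\{-1,0,1\}$-combination $\omega\ne0$ of these vectors satisfies $|\langle\omega,H_i\rangle|<|\omega|/2$ for all $i\in M_t$.*

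*Proof.* See Appendix A.4.

Property (D1) prevents a few records from cancelling one another. Property (D2) says that a small collection of relations can avoid the hidden sensors in only a few records. Fix a design with both properties.

### 5.3 Spectral concentration over nested windows

Write $P=\sum_{\xi\in\mathbb G}\hat P(\xi)\chi_\xi$, where $\chi_\xi(\vartheta)=\exp(2\pi\mathrm i\langle\xi,\vartheta\rangle/Q)$. Norms of functions are taken under the uniform distribution. For $\Xi\subseteq\mathbb G$, put
$$
\operatorname{out}(P,\Xi)=\Big(\sum_{\xi\notin\Xi}|\hat P(\xi)|^2\Big)^{1/2}.
$$
This is the $L^2$ distance from $P$ to the functions with spectrum in $\Xi$.

Storing record $t$ can create large frequencies of the form $\omega_tg_t^{\mathsf T}$. We therefore define $\Xi_a(E,J_0,R)$ as the set of matrices
$$
\xi=\sum_{t\in J}\omega_t\,(p_t,b_t)^{\mathsf T}+\eta, \tag{7}
$$
where $J\subseteq E$ has at most $J_0$ elements, $\omega_t\in\mathbb Z_Q^\mu$, $b_t\in\{-a,\dots,a\}^{d-m}$, and $|\eta|\le R$.

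Set $R_i=d^{8i+6}$, $R_i'=10rLR_i$ and $\beta=2^{-\ell d/4}$. Define
$$
\alpha_i=\sup_{\#I\le B^i}\operatorname{out}\big(P,\Xi_1(E,j,R_i)\big),\qquad
\alpha_i'=\sup_{\#I\le B^{i+1}}\operatorname{out}\big(P,\Xi_{2L}(E,r,R_i')\big).
$$
Both suprema also range over all $E\subseteq I$ and all $P\in\mathcal P(I,E)$. The next three lemmas assume Assumption 1, (D1) and (D2).

**Lemma 4 (a single record).** $\alpha_0\le\beta$.

*Proof.* See Appendix A.5.

**Lemma 5 (joining $B$ windows).** $\alpha_i'\le B\,(2^{s+1}Q^{\mu m})^B\,\alpha_i$.

*Proof.* See Appendix A.6.

Joining windows raises the number of exceptional records in (7) from $j$ to $Bj$. The next lemma brings it back to $j$, at the price of a polynomially larger remainder $\eta$.

**Lemma 6 (removing exceptional records).** $\alpha_{i+1}\le\alpha_i'+(n+1)^rQ^{\mu r}(\alpha_i'+\beta)$.

*Proof.* See Appendix A.7.

**Theorem 1 (memory–sample lower bound).** *Under Assumption 1, the acceptance probabilities under $\pi_+$ and $\pi_-$ of any test on the final state of an $s$-bit learner differ by at most $12/d$. Consequently, for every $s$-bit learner there is $\Theta$ with $\|\Theta\|_F\le1$ such that*
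$$
\Pr\big(\mathcal R(\hat w)\ge\epsilon^2/2\big)\ge1/3 .
$$

*Proof.* See Appendix A.8.

### 5.4 Special cases

The following consequences are proved in Appendix A.9.

**Corollary 1 (polynomial rates below the threshold).** *Fix $\delta\in(0,1/2)$ and let $d$ be sufficiently large. Suppose that $d^\delta\le k\le d^{1-\delta}$ and $\exp(-d^{\delta/10})\le\epsilon<1$. No learner with at most $kd^{1-\delta}$ bits reaches accuracy $\epsilon$ from $n$ records if $1\le n\le\epsilon^{-\delta/80}/d$.*

An optimizer with block size or rank $a$ stores $O(ad)$ numbers. With $b$ bits per number, it falls under Corollary 1 unless $ab=\Omega(kd^{-\delta})$. Diagonal preconditioning is the case $a=1$.

Taking $B=2$ in Theorem 1 gives a sharper memory threshold. In the range $C\Lambda\le k\le d/(4C\Lambda^4)$, a learner with $kd/(2C\Lambda)$ bits needs superpolynomially many records once $\Lambda/\ln^2d\to\infty$. Proposition 1 uses only an $O(\Lambda^2)$ factor more memory.

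**Corollary 2 (a constant missing rate).** *Fix $\rho_0\in(0,1)$ and $\delta\in(0,1/2)$. For large $d$ there is a family of noiseless regressions with $O(d\log d)$ features, each hidden independently with probability $\rho_0$, and with nonzero second-moment eigenvalues in $[1/2,1]$. On this family, for $\exp(-d^{\delta/10})\le\epsilon\le1/2$:*

- *$O(d\log(1/\epsilon))$ records and $O(d^2\log(d/\epsilon))$ bits suffice for accuracy $\epsilon$;*
- *the lower bound of Corollary 1 holds for all learners with at most $\rho_0d^{2-2\delta}$ bits.*

**Corollary 3 (beating the zero predictor).** *Suppose that Assumption 1 holds. Restrict the first column of $\Theta$ to $\pm\epsilon\mathbf e$, and consider predicting $g_1$ linearly from $(y,g_2,\dots,g_d,v)$. This is a noiseless regression whose nonzero second-moment eigenvalues have ratio $O(d^2/\epsilon^2)$. For every $s$-bit learner there is such a $\Theta$ on which, with probability at least $1/3$, it does no better than the zero predictor. In contrast, $O(d\Lambda)$ records and $O(kd\Lambda)$ bits give risk at most $2\epsilon^2$ with probability at least $0.99$.*

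### 5.5 Limits and scope

The lower bound is a worst-case statement about one-pass learners with finitely many states. It does not cover repeated passes over stored data. It extends to every class of problems containing our family, whereas the upper bound is specific to the family and uses $H$.

The exponent $\delta/80$ has not been optimized. We do not determine whether the $\epsilon^{-2}$ rate of Section 2.2 is optimal below the memory threshold. Some lower bound on $k$ is necessary, since for small $k$ a learner can simply wait for complete records.

## 6 Related work

### 6.1 Stability and stochastic gradients under masks

The contraction bound of Pylorof and Garcia (2026) contains a mismatch term, so it is consistent with Theorem 1. Our result limits what any reduced-state version of their method, or of any other method, can do to remove that term. We make no claim that their full-matrix update attains Proposition 1.

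Sportisse et al. (2020) debias stochastic gradients by rescaling, which is the idea used in Section 2.2. Genans and Scornet (2026) reduce the bias for general losses. Risebrow and Berrett (2026) and Diakonikolas et al. (2025) give statistical limits for regression with missing covariates, without memory constraints.

### 6.2 Redundancy and subspace tracking

Update (4) combines analytical redundancy (Chow and Willsky, 1984) with a randomized Kaczmarz-type step (Strohmer and Vershynin, 2009), and its analysis is standard. Balzano et al. (2010) and Chi et al. (2013) track an entire subspace from incomplete vectors. Hazan et al. (2015) show that prediction from low-rank masked data need not pass through completion. On our family, geometric convergence requires nearly as much memory as storing all the relations, even if only one coefficient is wanted.

### 6.3 Memory–sample tradeoffs

Raz (2016) and Garg et al. (2018) prove exponential separations for parity and other discrete learning problems. For real-valued prediction, Steinhardt and Duchi (2015) treat sparse noisy regression, and Dagan et al. (2019) prove quadratic space bounds for streaming linear prediction.

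The closest results concern complete, noiseless Gaussian data. Sharan et al. (2019) show that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples. OpenAI (2026) improves this to $\Omega(d\log(1/\epsilon))$. No polynomial dependence on $1/\epsilon$ is possible there, because Kaczmarz's method converges geometrically. Sharan et al. also conjecture a polynomial dependence on the condition number. Corollary 3 is an analogue for masked data and does not settle their conjecture.

### 6.4 Proof techniques

Marsden et al. (2022) prove memory bounds for convex optimization. Blanchard (2024) obtains query bounds polynomial in $1/\epsilon$ for feasibility problems, using a recursion over nested periods. Our nested windows are similar in spirit, but our learner makes no queries and its data are i.i.d. Kapralov and Krachun (2019) control the Fourier spectrum of a streaming state by induction, in a Boolean setting. The multiplier in Appendix A.6 is built from the classical de la Vallée Poussin construction (Rudin, 1962, Section 2.6).

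## 7 Conclusion

Missing data can leave the order of the sample complexity unchanged while greatly increasing the memory needed to attain it. For our family, in the stated range, geometric convergence requires about one stored vector per hidden feature. Below that threshold, no one-pass learner improves on a polynomial rate. The optimal polynomial exponent and the effect of multiple passes remain open.

## Appendix A: Proofs

We use the following fact twice. If $b\in\mathbb Z_Q^N$ and $X$ has independent ternary entries, then
$$
\Pr\big(|\langle b,X\rangle|\ge|b|/2\big)\ge1/2. \tag{8}
$$
Indeed, take a coordinate $i$ with $|b_i|=|b|$ and flip one of the two bits defining $X_i$. The two resulting sums differ by $\pm b_i$, so they cannot both have modulus below $|b|/2$.

### A.1 Proof of Lemma 1

Draw $H$ with independent ternary entries. Theorem 4.6.1 of Vershynin (2018) gives an absolute constant $c_1$ with the following property. If $A$ is an $N\times N'$ matrix with such entries, then with probability at least $1-2e^{-t^2}$, all singular values of $\sqrt2A$ lie within $c_1(\sqrt{N'}+t)$ of $\sqrt N$.

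Applying this to $H^{\mathsf T}$ with $t=\sqrt\mu$ gives (H1) with probability at least $0.99$, if $C_0$ is large.

Let $H_M$ be the submatrix of columns indexed by $M$. By Chebyshev's inequality, $\#M\le2k$ with probability at least $1-1/k$. Applying the same theorem with $t=\sqrt k$, we get $H_M^{\mathsf T}H_M\succeq(\mu/4)I$ with probability at least $0.99$ over $(H,M)$. By Markov's inequality, with probability at least $0.96$ over $H$, this bound fails with probability at most $1/4$ over $M$. Whenever it holds, $I-\Pi_M\preceq4H_MH_M^{\mathsf T}/\mu$. Using (H1), we obtain
$$
\mathbb E(I-\Pi_M)\preceq\tfrac14I+\frac{4\rho}{\mu}HH^{\mathsf T}\preceq\Big(\frac14+\frac{4k}{\mu}\Big)I\preceq\tfrac12I .
$$

By (8) and Hoeffding's inequality, (H3) fails for a fixed pair $(Q,\omega)$ with probability at most $e^{-d/8}$. There are at most $e^{d/16}$ such pairs. Hence all three properties hold together with positive probability. ∎

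### A.2 Proof of Proposition 1

Let $X=\hat\Theta-\Theta$. Without perturbation or rounding, (4) maps $X$ to $X-d^{-1}\Pi_MXgg^{\mathsf T}$. Since $\|g\|^2\le d$, the squared Frobenius norm decreases by at least $\|\Pi_MXg\|^2/d$. By (H2), the expected decrease is at least $\|X\|_F^2/(4d)$.

The label perturbation adds a matrix of norm at most $\bar\Delta/\sqrt d$. Clipping does not increase the error, and rounding adds at most $d2^{-b}$. Thus $a_t=(\mathbb E\|X_t\|_F^2)^{1/2}$ satisfies
$$
a_{t+1}\le\Big(1-\frac1{8d}\Big)a_t+\frac{\bar\Delta}{\sqrt d}+d2^{-b},\qquad a_0\le1 .
$$
Iterate this inequality and use $\mathcal R(\hat w)\le\|X\|_F^2$. ∎

### A.3 Proof of Lemma 2

**Step 1: undoing the reduction modulo one.** Let $Z_t=\vartheta g_t/Q+\sigma H\nu_t\in\mathbb R^\mu$, using the integer representatives in $[-Q/2,Q/2)$.

With probability at least $1-3/d$, all entries of $\vartheta/Q$ have absolute value at most $1/2-d^{-3}$. With probability at least $1-4nd^2e^{-d^2/2}\ge1-1/d$, all normal variables in (6) have absolute value below $d$.

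On these events, the representative of $\zeta_t$ with entries in $[-1/2,1/2)$ equals $\vartheta/Q+\sigma\Gamma_t$. Its product with $g_t$ is within $2d^{-2}<1/2$ of $Z_t$ in every entry. So $z_t$, $\zeta_t$ and $g_t$ determine $Z_t$.

**Step 2: producing a record.** Drop the index $t$, and put $\lambda=\epsilon Q\le1/d$. Let $I_M$ be the diagonal indicator matrix of $M$. Draw an independent $\gamma'\sim N(0,I-\lambda^2\sigma^2I_M)$. Then $\gamma=\gamma'+\lambda\sigma\nu$ is standard normal. Let $(v,y)$ be given by (2) with this $\gamma$.

Write $Z=(Z_1,Z')$. Since $\lambda Z=\Theta g+\lambda\sigma H\nu$, we have
$$
\hat v:=-\lambda H'^+Z'+\Pi_0\gamma'=v-\lambda\sigma\nu,\qquad \lambda Z_1+h^{\mathsf T}\hat v=y .
$$
The vector $\nu$ is supported on $M$, so $\hat v$ agrees with $v$ on all visible coordinates.

A program can therefore build a correctly distributed record and pass it to the learner, except on the failure events of Step 1. It carries no extra state between records. ∎

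### A.4 Proof of Lemma 3

At most $(nQ)^{2r}\le e^{4r\Lambda}$ vectors $b$ occur in (D1). By (8), each fails with probability at most $2^{-(m-1)}\le2^{-8r\Lambda}$. So (D1) fails with probability at most $e^{-\Lambda}$.

For (D2), fix the $\ell$ vectors. By (H3), a given nonzero combination satisfies the condition at time $t$ with probability at most $(1-\rho)^{d/4}\le e^{-k/4}$. Masks at different times are independent. Hence the probability that the condition occurs at $j$ or more times is at most
$$
\big(n3^\ell e^{-k/4}\big)^j\le e^{-kj/8},
$$
where we used $n\le e^\Lambda\le e^{k/20}$. There are $Q^{\mu\ell}\le e^{kj/16}$ choices of the vectors. So (D2) fails with probability at most $e^{-kj/16}\le e^{-\Lambda}$. Finally, $2e^{-\Lambda}\le1/d$. ∎

### A.5 Proof of Lemma 4

The first two steps are also used in Appendix A.7.

**Step 1: Gaussian smoothing.** Let $f:(\mathbb R/\mathbb Z)^N\to[0,1]$ be measurable, let $u\in\mathbb Z^N$, and let $\nu$ be a standard normal scalar. Define $\Phi(c)=\mathbb Ef(c/Q+\sigma\nu u)$ for $c\in\mathbb Z_Q^N$. We claim that
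$$
|\langle\omega,u\rangle|>R_0\quad\Longrightarrow\quad|\hat\Phi(\omega)|\le e^{-d^4}. \tag{9}
$$

For fixed $c$, the function $\tau\mapsto\mathbb Ef(c/Q+(\tau+\sigma\nu)u)$ has period one. Its $a$th Fourier coefficient has modulus at most $e^{-2\pi^2\sigma^2a^2}$. In the average defining $\hat\Phi(\omega)$, replace $c$ by $c+bu$ and average also over $b\in\mathbb Z_Q$. Only coefficients with $a\equiv\langle\omega,u\rangle\pmod Q$ survive. Since $\sigma R_0=d^2$,
$$
|\hat\Phi(\omega)|\le\sum_{|a|>R_0}e^{-2\pi^2\sigma^2a^2}\le e^{-\pi^2d^4}(1+1/\sigma)\le e^{-d^4}.
$$

**Step 2: expansion along a set of records.** Let $P\in\mathcal P(I,E)$ and $J\subseteq E$. Fix tails $q=(q_t)_{t\in J}$ and vectors $c=(c_t)_{t\in J}$ in $\mathbb Z_Q^\mu$. At each $t\in J$, feed the program $q_t$ and $c_t/Q+\sigma H\nu_t$ modulo one, with $\nu_t$ generated internally. This defines $P_{q,c}\in\mathcal P(I,E\setminus J)$.

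The original $P(\vartheta)$ is recovered by setting $c_t=\vartheta g_t$ and averaging over $q$. Fourier inversion in $c$ therefore gives
$$
P=\sum_{\omega\in(\mathbb Z_Q^\mu)^J}\mathbb E_q\big[\chi_{W(\omega,q)}F_{\omega,q}\big],\qquad W(\omega,q)=\sum_{t\in J}\omega_t(p_t,q_t)^{\mathsf T}, \tag{10}
$$
where
$$
F_{\omega,q}=\mathbb E_c\Big[e^{-2\pi\mathrm i\sum_t\langle\omega_t,c_t\rangle/Q}\,P_{q,c}\Big]
$$
and $c$ is uniform. In particular, $\|F_{\omega,q}\|_\infty\le1$.

Call $\omega$ *admissible* if $|\langle\omega_t,H_i\rangle|\le R_0$ for all $t\in J$ and $i\in M_t$. If a pair $(t,i)$ violates this, apply (9) to $c\mapsto P_{q,c}(\vartheta)$ with the normal variable $\nu_{t,i}$. Thus $\|F_{\omega,q}\|_\infty\le e^{-d^4}$ whenever $\omega$ is not admissible.

**Step 3: one record.** Suppose that $\#I\le1$. Any function in $\mathcal P(I,\emptyset)$ has the form $\mathbb Ef(\vartheta/Q+\sigma\Gamma)$. By (9), its Fourier coefficients at $|\xi|>R_0$ have modulus at most $e^{-d^4}$. Applying (10) with $J=E$ gives
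$$
\operatorname{out}\big(P,\Xi_1(E,j,R_0)\big)\le Q^\mu e^{d^2/2}e^{-d^4}\le\beta. \qquad ∎
$$

### A.6 Proof of Lemma 5

We need to multiply approximations of transition probabilities. Orthogonal projections may be very large pointwise, so we first construct bounded approximations.

**Step 1: a bounded approximation.** Let $P:\mathbb G\to[0,1]$ satisfy $\operatorname{out}(P,\Xi_1(E,j,R))\le\alpha$. We construct $G$ with spectrum in $\Xi_{2L}(E,j,10jLR)$ such that
$$
\|P-G\|_2\le\alpha,\qquad\|G\|_\infty\le A:=2Q^{\mu m}. \tag{11}
$$

For each head $V\in\mathbb Z_Q^{\mu\times m}$ occurring in $\Xi_1(E,j,R)$, choose one element with that head and one representation (7) of it. Call its index set $J$ and its coefficients $\omega_t$.

Any other element with the same head has coefficients $\omega'_t$ satisfying $|\sum_t(\omega_t-\omega'_t)p_t^{\mathsf T}|\le2R$, where absent coefficients are zero. Applying (D1) to each row gives $|\omega_t-\omega_t'|\le4R$ for all $t$. The tail of that element therefore lies in
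$$
U=\Big\{\sum_{t\in J}\omega_tb_t^{\mathsf T}+\eta:\ b_t\in\{-1,0,1\}^{d-m},\ |\eta|\le5jR\Big\}.
$$

The set $U$ is symmetric and contains zero. Let $U_a$ be its $a$-fold sumset, with $U_0=\{0\}$. Since $\#U_L\le e^{d^2}=e^L$, some $a<L$ satisfies $\#U_{a+1}\le e\,\#U_a$. For a tail $\tau$, define
$$
\psi_V(\tau)=\frac{\#\{u\in U_a:\tau-u\in U_{a+1}\}}{\#U_a}.
$$
This function takes values in $[0,1]$, equals one on $U$, and vanishes outside $U_{2L}$. It is a normalized convolution of two indicators. By Cauchy–Schwarz and Parseval, the absolute values of its Fourier coefficients sum to at most $(\#U_{a+1}/\#U_a)^{1/2}\le2$.

Now put
$$
\psi(\xi)=\sum_V\mathbf 1\{\xi^{\rm head}=V\}\,\psi_V(\xi^{\rm tail}).
$$
The absolute Fourier coefficients of a point indicator sum to one, so those of $\psi$ sum to at most $A$. Hence $G=\sum_\xi\psi(\xi)\hat P(\xi)\chi_\xi$ is a combination of translates of $P$ with total absolute weight at most $A$.

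Moreover, $0\le\psi\le1$, and $\psi=1$ on $\Xi_1(E,j,R)$. This proves (11). The support of $\psi$ lies in $\Xi_{2L}(E,j,10jLR)$, as required.

**Step 2: composition.** Split an interval of length at most $B^{i+1}$ into at most $B$ consecutive intervals of length at most $B^i$. Given $\vartheta$, the records are independent. So $P$ is a sum, over at most $2^{sB}$ sequences of boundary states, of products of at most $B$ transition probabilities. Each product carries a constant weight in $[0,1]$.

Each transition probability is itself the acceptance probability of a program on its subinterval. Replace it by the approximation from Step 1, with $R=R_i$ and $\alpha=\alpha_i$. By telescoping, each product changes by at most $BA^{B-1}\alpha_i$ in $L^2$.

Spectra add under multiplication, and the subintervals are disjoint. The new products therefore have spectrum in $\Xi_{2L}(E,r,R_i')$. Summing the errors proves the lemma. ∎

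### A.7 Proof of Lemma 6

Let $\#I\le B^{i+1}$ and $P\in\mathcal P(I,E)$. Write $R'=R_i'$ and $R''=9rLR'$.

For $J\subseteq E$ with $\#J\le r$, let $\mathcal X_J$ be the set of elements of $\Xi_{2L}(E,r,R')$ that have a representation with index set $J$ and do not belong to $\Xi_1(E,j,R_{i+1})$. There are at most $(n+1)^r$ sets $J$, and (10) has at most $Q^{\mu r}$ terms. It therefore suffices to show that the projection of each term of (10) onto the frequencies $\mathcal X_J$ has norm at most $\alpha_i'+\beta$.

This is immediate for inadmissible $\omega$. Fix an admissible $\omega$, and let $\mathcal Y=\Xi_{2L}(E\setminus J,r,R')$.

**Step 1: reduction to a probability.** The function $F_{\omega,q}$ is an average of unimodular multiples of members of $\mathcal P(I,E\setminus J)$. Hence $\operatorname{out}(F_{\omega,q},\mathcal Y)\le\alpha_i'$. At a cost of $\alpha_i'$, replace it by its projection $F'_q$ onto the frequencies $\mathcal Y$.

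Let $T=\mathbb E_q[\chi_{W(\omega,q)}F'_q]$. By Cauchy–Schwarz,
$$
|\hat T(\xi)|^2\le\Pr_q\big(\xi-W(\omega,q)\in\mathcal Y\big)\;\mathbb E_q\big|\hat F'_q(\xi-W(\omega,q))\big|^2 .
$$
By Parseval, the last factor sums over $\xi$ to at most one. It remains to prove that
$$
\Pr_q\big(\xi-W(\omega,q)\in\mathcal Y\big)\le\beta^2\qquad\text{for every }\xi\in\mathcal X_J. \tag{12}
$$

**Step 2: the other records contribute little.** Suppose that the event in (12) occurs. Compare the head of the representation of $\xi$, which uses only $J$, with the head of the representation of $\xi-W(\omega,q)$, which avoids $J$. Together they involve at most $2r$ records and remainders of total size at most $2R'$. By (D1), every coefficient in the latter representation has size at most $4R'$. Therefore
$$
|\xi-W(\omega,q)|\le r\cdot2L\cdot4R'+R'\le R''. \tag{13}
$$

**Step 3: a dichotomy.** Call $S\subseteq J$ *separated* if $|\sum_{t\in S}c_t\omega_t|>2R''$ for every nonzero $c\in\{-1,0,1\}^S$.

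Suppose first that some separated set $S$ has $\ell$ elements. In a fixed tail column $l$, condition on everything except one of the two bits defining $q_{t,l}$ for each $t\in S$. At most one of the $2^\ell$ outcomes satisfies (13) in that column. There are at least $d/2$ independent tail columns. So (13) has probability at most $2^{-\ell d/2}=\beta^2$.

Otherwise, take a maximal separated set $S$, which has fewer than $\ell$ elements. By maximality, each $\omega_t$ with $t\in J$ is within $2R''$ of a $\{-1,0,1\}$-combination $\bar\omega_t$ of the vectors indexed by $S$. If $|\omega_t|>8\mu R''$, then $|\bar\omega_t|>6\mu R''$. For every $a\in M_t$, admissibility then gives
$$
|\langle\bar\omega_t,H_a\rangle|\le R_0+2\mu R''\le3\mu R''<|\bar\omega_t|/2 .
$$
By (D2), there are at most $j$ such times $t$.

Keep these terms of $W(\omega,q)$ and move the others into the remainder. If (13) held, then $\xi$ would belong to $\Xi_1(E,j,9r\mu R'')$. By (5),
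$$
9r\mu R''=810\,r^3\mu L^2R_i\le d^8R_i=R_{i+1}.
$$
This contradicts $\xi\in\mathcal X_J$. In this case the probability in (12) is zero. ∎

### A.8 Proof of Theorem 1

**Step 1: iteration.** Fix the learner's read-only random string and a design satisfying (D1) and (D2). Lemmas 4–6 give $\alpha_i\le K^i\beta$, where
$$
K=3B(n+1)^rQ^{\mu r}\big(2^{s+1}Q^{\mu m}\big)^B .
$$
We have $r=O(Bk\Lambda)$ and $m=O(Bk\Lambda^2)$. By Assumption 1,
$$
\ln K=O\big(Bs+B^2k^2\Lambda^3\big)=O\big(kd/(C\Lambda)\big),
$$
with implied constants that depend only on $C_0$. Also $D\le\Lambda$ and $\beta\le e^{-kd/200}$. For $C$ large enough, it follows that
$$
\alpha_D\le e^{-kd/400}.
$$
Since $n\le B^D$, this bound applies to the function $P$ of Lemma 2.

**Step 2: averaging out the other columns.** The Fourier coefficients of $\bar P$ are the values $\hat P(\xi)$ for which $\xi$ vanishes outside its first column. Suppose that such a $\xi$ lies in $\Xi_1([n],j,R_D)$. Applying (D1) to columns $2,\dots,m$ shows that all its coefficients satisfy $|\omega_t|\le2R_D$. Hence
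$$
|\xi|\le N:=(2j+1)R_D\le d^{8D+7}.
$$
Let $f$ be the part of $\bar P$ with frequencies of size at most $N$. By Cauchy–Schwarz,
$$
\|\bar P-f\|_\infty\le Q^{\mu/2}\alpha_D\le1/d .
$$

For $a\in\mathbb Z_Q$, write $f(a\mathbf e)=\sum_{|u|\le N}c_ue^{2\pi\mathrm iua/Q}$. Since $\|f\|_\infty\le2$ and $2N<Q$, each $|c_u|$ is at most $2$. By (5),
$$
|f(\mathbf e)-f(-\mathbf e)|\le\frac{8\pi N(N+1)}{Q}\le\frac1d .
$$
Therefore $|\bar P(\mathbf e)-\bar P(-\mathbf e)|\le3/d$.

**Step 3: returning to the original stream.** Lemma 2 adds at most $8/d$ to this difference, and the designs excluded by Lemma 3 add at most $1/d$. Averaging over the read-only string proves the first claim.

Apply it to the test $\hat w_1>0$. Under an equal mixture of $\pi_+$ and $\pi_-$, the event $\hat w_1\theta_1\le0$ has probability at least $1/2-6/d\ge1/3$. The same bound holds for some fixed $\Theta$ in the support. On this event, (3) gives $\mathcal R(\hat w)\ge\epsilon^2/2$. ∎

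### A.9 Proofs of the corollaries

**Corollary 1.** Take $B=\lceil d^{\delta/4}\rceil$. Since $\Lambda\le d^{\delta/10}$, the conditions on $k$ and $s$ in Assumption 1 hold for large $d$. Also,
$$
B^{\Lambda/(20\ln d)-2}\ge\epsilon^{-\delta/80}/d .
$$
Theorem 1 applies. ∎

**Corollary 2.** Choose an integer $a\ge1$ such that $k=\rho_0^ad$ lies in $(\rho_0d^{1-\delta},d^{1-\delta}]$. Replace each sensor by $a$ copies, and each entry of $g$ by $\lceil2\log_{1/\rho_0}d\rceil$ copies. Divide each copy by the square root of its multiplicity. This embedding is an isometry, so it preserves the nonzero second-moment eigenvalues.

Hide every copy independently with probability $\rho_0$. All copies of a given sensor are then hidden with probability $k/d$. A record of the new stream can be simulated from an original record: sample which copies of each sensor are visible, conditional on whether any is, and erase the copies of $g$ independently. A linear predictor on the copies collapses to a linear predictor on $x$ with the same risk. Corollary 1 now gives the lower bound.

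For the upper bound, skip each record in which all copies of some entry of $g$ are hidden. This happens with probability at most $1/d$, independently of the data and of the sensor masks. Apply Proposition 1 to the remaining records. ∎

**Corollary 3.** Let $x'=(y,g_2,\dots,g_d,v)$. By (2), $g_1$ is a linear function of $x'$, and
$$
\epsilon|g_1|\le\sqrt{d+2}\,\|x'\|,\qquad |y|\le\sqrt{d+1}\,\|x\| .
$$
Thus the map $x\mapsto x'$ has condition number $O(d/\epsilon)$. This gives the stated eigenvalue ratio.

Among the entries of $x'$, only $y$ depends on $g_1$. A predictor with coefficient $c$ on $y$ therefore has risk at least $(1-c\theta_1)^2/2$. If $c\theta_1\le0$, this is at least $1/2$, the risk of the zero predictor. Applying Theorem 1 to the test $c>0$ gives the lower bound.

For the upper bound, Proposition 1 and Markov's inequality give $\|\hat\theta-\theta\|\le\epsilon^2$ with probability at least $0.99$, within the stated resources. On this event $|\hat\theta_1|\ge\epsilon/2$. The predictor
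$$
\Big(y-h^{\mathsf T}v-\sum_{l\ge2}\hat\theta_lg_l\Big)\Big/\hat\theta_1
$$
then has risk $\|\hat\theta-\theta\|^2/(2\hat\theta_1^2)\le2\epsilon^2$. ∎
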